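\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\T}{{\sf T}}
\newcommand{\dd}{{\rm d}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cE}{{\cal E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Gaussian R\'enyi-$\boldsymbol 2$ Entanglement as a Remainder Term in Strong Subadditivity\\ for Bosonic States of Finite Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ and $B$ consist of finitely many bosonic modes with finite mean energy, and let $E$ be an arbitrary quantum system. We prove that the von Neumann conditional mutual information obeys $\cI(A:B|E)\ge2\cE_2$, where $\cE_2$ is the Gaussian R\'enyi-$2$ entanglement of the covariance matrix of $AB$. The state need not be Gaussian, and the factor $2$ is optimal. For Gaussian states it follows that the squashed entanglement lies within $0.45$ bits per mode of $\cE_2$, and that it is at least the squared trace distance to the separable states, whatever the number of modes. The proof combines a matrix sum rule with a comparison theorem for conditional entropies that holds for all Gaussian channels simultaneously.
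\end{abstract}

\maketitle

The strong subadditivity of the von Neumann entropy $\cS$ \cite{LR} says that the conditional mutual information is nonnegative,
\begin{equation}\label{eq:ssa}
\cI(A:B|E)=\cS(A|E)+\cS(B|E)-\cS(AB|E)\ge0\,.
\end{equation}
Equality forces $\rho_{AB}$ to be separable \cite{HJPW}, so the entanglement between $A$ and $B$ should supply a remainder term. The best remainder depending on $\rho_{AB}$ alone is, by definition, twice the squashed entanglement \cite{CW},
\begin{equation}\label{eq:sq}
\cE_{\rm sq}(\rho_{AB})=\tfrac12\inf_{\rho_{ABE}}\cI(A:B|E)\,.
\end{equation}
The infimum runs over extensions of unbounded size, which makes lower bounds difficult. General bounds involve a distance to the separable states under restricted measurements \cite{BCY}, or the fidelity of a recovery map \cite{FR}. The antisymmetric states show that the trace distance to the separable states yields no dimension-independent remainder \cite{CSW}.

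For bosonic Gaussian states, Adesso, Girolami and Serafini \cite{AGS} proposed a parallel theory built on the R\'enyi-$2$ entropy $\cS_2(\rho)=-\ln\tr\rho^2$. They showed that $\cS_2$ is strongly subadditive on such states, and introduced an entanglement measure $\cE_2$ as its Gaussian convex roof \cite{geof}. This measure is a finite-dimensional minimum determined by the covariance matrix (CM). Lami, Hirche, Adesso and Winter proved that it is additive and monogamous for any number of modes, and that it equals the analogue of (\ref{eq:sq}) with $\cS_2$ in place of $\cS$ and Gaussian extensions only \cite{LHAW}. These results change the entropy and restrict the states. They do not say whether $\cE_2$ has any bearing on the original inequality (\ref{eq:ssa}).

Two lines of work come closest to this question. Using conditional entropy power inequalities \cite{DPT}, De Palma bounded $\cE_{\rm sq}$ from below for two-mode states obtained by jointly squeezing a thermal mode and a vacuum \cite{DP}. Falco and De Palma treated multimode Gaussian states in which half of the normal modes are pure \cite{FDP}. In the second line, Gao and Adesso recently showed that the Gaussian entanglement of formation of a CM bounds the entanglement of formation of every state with that CM \cite{GA}. In (\ref{eq:ssa}), this covers a classical $E$ that leaves $AB$ in conditionally pure states.

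In this Letter we show that $2\cE_2$ is a remainder term in (\ref{eq:ssa}) for every bosonic state of finite energy and every quantum system $E$. We first treat Gaussian states, by means of a sum rule for matrix geometric means. We then remove the Gaussian assumption by repeatedly mixing a state with Gaussian states that match its Fisher information.

\noindent{\bf A remainder term for strong subadditivity.}---
Let $X$ be a system of $n$ modes with quadratures $R=(q_1,p_1,\ldots,q_n,p_n)^\T$ and commutators $[R_j,R_k]=J_{jk}$. Here $J=i\Omega$, with $\Omega$ the symplectic form, so that $J=J^\dagger=J^{-1}$. We use the same symbol $J$ for any number of modes. Displacements change no entropy, so we take all states to be centered, with CM $\gamma_{jk}=\langle\{R_j,R_k\}\rangle$. Every CM obeys $\gamma\ge\pm J$. A real matrix $\sigma>0$ is the CM of a pure Gaussian state exactly when $\sigma=J\sigma^{-1}J$; we call it a pure CM.

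A {\it subsystem} $Y$ of $n_Y$ modes has quadratures $LR$, where $L$ is a real $2n_Y\times2n$ matrix with $LJL^\T=J$. For any matrix $K$ we put $K_Y=LKL^\T$. A {\it splitting} $X=AB$ is a subsystem together with its symplectic complement, that is, a bipartition of the modes after an arbitrary Gaussian unitary. The Gaussian R\'enyi-$2$ entanglement is \cite{AGS}
\begin{equation}\label{eq:E2}
\cE_2(\gamma_{AB})=\min_{\sigma\le\gamma_{AB},\ \sigma\ {\rm pure}}\tfrac12\ln\det\sigma_A\,.
\end{equation}
All Hilbert spaces are separable. We define $\cS(Y|E)=\cS(Y)-\cI(Y:E)$, which is finite whenever $Y$ has finite energy and gives (\ref{eq:ssa}) and (\ref{eq:sq}) their usual meaning in infinite dimension \cite{Shirokov}.

\begin{theorem}\label{th:main}
Let $\rho_{XE}$ be any state in which the $n$-mode system $X$ has finite second moments, with CM $\gamma$. There is a pure CM $\sigma\le\gamma$ such that, for every splitting $X=AB$,
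\begin{equation}\label{eq:main}
\cI(A:B|E)_\rho\ \ge\ \ln\det\sigma_A\ \ge\ 2\,\cE_2(\gamma_{AB})\,.
\end{equation}
\end{theorem}
The same $\sigma$ serves for all splittings. The proof occupies the next two sections.

\noindent{\bf From von Neumann to R\'enyi-$\bf 2$ entropy for Gaussian states.}---
Let $\omega_{XG}$ be a faithful (full rank) Gaussian state, where the memory $G$ has finitely many modes. Write its CM as $\Gamma=\left(\begin{smallmatrix}\Gamma_X&C\\C^\T&\Gamma_G\end{smallmatrix}\right)$. Faithfulness means that $\Gamma+tJ>0$ for all $t\in[-1,1]$, so the Schur complement
\begin{equation}\label{eq:K}
K(t)=\Gamma_X+tJ-C(\Gamma_G+tJ)^{-1}C^\T
\end{equation}
satisfies $0<K(t)\le2\Gamma_X$ on that interval. A normal mode with symplectic eigenvalue $\nu$ has entropy $\frac14\int_{-1}^1\ln(\nu^2-t^2)\,\dd t+\ln\frac e2$, as direct integration shows (see \cite{review} for representations of this kind). Since $\det(\Gamma+tJ)=\prod_k(\nu_k^2-t^2)$, we obtain
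\begin{equation}\label{eq:cmi}
\cI(A:B|G)_\omega=\frac14\int_{-1}^1\ln\frac{\det K_A(t)\det K_B(t)}{\det K(t)}\,\dd t\,.
\end{equation}

Freezing the integrand at $t=0$ gives the R\'enyi-$2$ conditional mutual information, which is at least $2\cE_2$ \cite{LHAW}. This does not bound (\ref{eq:cmi}), because the R\'enyi-$2$ quantity can be the larger of the two.\footnote{Take three modes $A,B,G$ without $q$--$p$ correlations, with $q$ block $\left(\begin{smallmatrix}a&2/3&1\\2/3&a&1\\1&1&2\end{smallmatrix}\right)$ and $p$ block ${\rm diag}(a,a,2)$. For large $a$ the integrand is $a^{-2}[\frac23-\frac2{4-t^2}]^2+O(a^{-3})$, whose leading term is largest at $t=0$.} We have to use the whole interval.

We need the following facts about the geometric mean $P\#Q=P^{1/2}(P^{-1/2}QP^{-1/2})^{1/2}P^{1/2}$ of positive matrices \cite{Ando}. It is symmetric and commutes with inversion, complex conjugation and invertible congruences. Moreover $(P\#Q)_Y\le P_Y\#Q_Y$, and
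\begin{equation}\label{eq:mean}
P\#Q\le\tfrac12(P+Q)\,,\quad \det(P\#Q)_Y\le\sqrt{\det P_Y\det Q_Y}\,.
\end{equation}
Extending a construction used at $t=0$ in \cite{LHAW}, we set
\begin{equation}
M(t)=K(t)\,\#\,\big(JK(t)^{-1}J\big)\,.
\end{equation}

\begin{theorem}\label{th:sum}
Every faithful Gaussian state $\omega_{XG}$ of finitely many modes obeys the sum rule
\begin{equation}\label{eq:sum}
\frac12\int_{-1}^1M(t)\,\dd t\ \le\ \Gamma_X\,.
\end{equation}
Consequently there is a pure CM $\sigma\le\Gamma_X$ with $\ln\det\sigma_A\le\cI(A:B|G)_\omega$ for every splitting $X=AB$.
\end{theorem}

\noindent{\it Proof.} We use spectral averaging and the boundary values of a matrix logarithm, as in the theory of the spectral shift operator \cite{GMN}. Write $\im Z=(Z-Z^\dagger)/2i$. For $c\ge0$ let $J_c=(1+c)J\oplus J$ on $XG$, and for $\im z>0$ let
\begin{equation}
\Theta_c(z)=\big[(\Gamma/z+J_c)^{-1}\big]_X=\big(K(z)/z+cJ\big)^{-1}.
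\end{equation}
Diagonalize $\Gamma^{-1/2}J_c\Gamma^{-1/2}=\sum_k a_ke_ke_k^\dagger$, with real $a_k\ne0$, and put $v_k=\Gamma^{-1/2}e_k$. Then
\begin{equation}
\im(\Gamma/z+J_c)^{-1}=\sum_k\frac{\im z}{|1+a_kz|^2}\,v_kv_k^\dagger>0\,.
\end{equation}
The integral of this matrix over a horizontal line is $\pi\sum_ka_k^{-2}v_kv_k^\dagger=\pi J_c^{-1}\Gamma J_c^{-1}$, whose $X$ block is $\pi J\Gamma_XJ/(1+c)^2$. Hence $\Xi(z)=\int_0^\infty\im\Theta_c(z)\,\dd c$ is nonnegative, and for all $\epsilon>0$
\begin{equation}\label{eq:mass}
\int_{\mathbb R}\Xi(t+i\epsilon)\,\dd t=\pi J\Gamma_XJ\,.
\end{equation}

Put $H(z)=K(z)/z$. From $\im\Theta_0>0$ we get $\im H<0$. If $JHv=\lambda v$ with $v\ne0$, then
\begin{equation}\label{eq:sign}
(\im\lambda)\;v^\dagger Jv=v^\dagger(\im H)v<0\,,
\end{equation}
so $JH$ has no real eigenvalue. Since $\Theta_c=(JH+c)^{-1}J$, the formula $\log Z=\int_0^\infty[(1+c)^{-1}-(Z+c)^{-1}]\,\dd c$ for the principal logarithm gives $\Xi=-\im[\log(JH)\,J]$.

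Fix $0<|t|<1$ and write $K=K(t)$. Let $K^{1/2}JK^{1/2}=\sum_\mu\mu E_\mu$ be the spectral decomposition, with real $\mu\ne0$. Then $JK=\sum_\mu\mu\Pi_\mu$ with $\Pi_\mu=K^{-1/2}E_\mu K^{1/2}$, and $\Pi_\mu J=\mu K^{-1/2}E_\mu K^{-1/2}$ is Hermitian. As $\epsilon\downarrow0$, the eigenvalues of $JH(t+i\epsilon)$ tend to the numbers $\mu/t$. The corresponding unit eigenvectors accumulate in the range of $\Pi_\mu$, where $v^\dagger Jv=v^\dagger Kv/\mu$. By (\ref{eq:sign}), all eigenvalues near $\mu/t$ eventually have imaginary part of sign $-\sgn\,\mu$. At these eigenvalues the principal logarithm agrees with one branch that is holomorphic around $\mu/t$. Continuity of the holomorphic functional calculus therefore gives
\begin{align}
\Xi(t+i0)&=\pi\sum_{\mu:\ \mu t<0}\sgn(\mu)\,\Pi_\mu J\nonumber\\
&=\frac\pi2\Big[K^{-1/2}\big|K^{1/2}JK^{1/2}\big|K^{-1/2}-\sgn(t)J\Big].
\end{align}
The first term in the bracket is $K^{-1}\#(JKJ)=JM(t)J$, and the second integrates to zero over $(-1,1)$. Fatou's lemma, applied to the quadratic forms in (\ref{eq:mass}), proves (\ref{eq:sum}).

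To construct $\sigma$, note that $\det(JK^{-1}J)_A=\det K_B/\det K$ for every splitting. By (\ref{eq:mean}) and (\ref{eq:cmi}),
\begin{equation}\label{eq:Mbound}
\frac12\int_{-1}^1\ln\det M_A(t)\,\dd t\le\cI(A:B|G)_\omega\,.
\end{equation}
Each $M(t)$ satisfies $M=JM^{-1}J$, a property preserved by geometric means, and $M(-t)=\overline{M(t)}$. Thus $M(t)\#M(-t)$ is a pure CM. Divide $[-1,1]$ into $2^r$ equal intervals and take the values of $M$ at their midpoints. Combine them by geometric means along a balanced binary tree, pairing $t$ with $-t$ first. The result is a pure CM $\sigma^{(r)}$. By (\ref{eq:mean}), $\sigma^{(r)}$ and $\ln\det\sigma^{(r)}_A$ are bounded above by Riemann sums for the left sides of (\ref{eq:sum}) and (\ref{eq:Mbound}). A bounded sequence of pure CMs has bounded inverses, so a subsequence converges to a pure CM $\sigma$ with the required properties. \hfill$\blacksquare$

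\noindent{\bf Comparison with Gaussian states.}---
We next replace an arbitrary state by Gaussian ones, keeping the CM and the conditional entropy of $X$ while lowering those of its subsystems. Classical entropy inequalities have been cast as Gaussian comparisons by Aras and Courtade \cite{AC}. With quantum memory, De Palma and Trevisan found sharp linear inequalities among conditional entropies of subsystems when the CM is unconstrained \cite{DPT2}. For Theorem~\ref{th:main} it is essential to retain the CM.

\begin{theorem}\label{th:comp}
Let $\rho_{XE}$ be as in Theorem~\ref{th:main}. There are faithful Gaussian states $\omega^{(j)}_{XG_j}$, each with finitely many modes, whose CMs on $X$ tend to $\gamma$ and such that
\begin{align}
\lim_{j\to\infty}\cS(X|G_j)_{\omega^{(j)}}&=\cS(X|E)_\rho\,,\label{eq:c1}\\
\limsup_{j\to\infty}\cS(Y|G_j)_{\Phi(\omega^{(j)})}&\le\cS(Y|E)_{\Phi(\rho)}\label{eq:c2}
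\end{align}
for every Gaussian channel $\Phi$ from $X$ to a system $Y$ of finitely many modes.
\end{theorem}

Call a state {\it smooth} if it is faithful, its memory consists of a finite-dimensional system and finitely many modes, and its matrix-valued characteristic function is a Schwartz function \cite{KKW}. Let $\rho=\sum_\alpha p_\alpha|\alpha\rangle\langle\alpha|$ be smooth. To each ordered pair $(\alpha,\beta)$ attach two numbers and a vector in $\mathbb C^{2n}$,
\begin{equation}\label{eq:wsx}
w=p_\alpha+p_\beta\,,\quad s=\frac{p_\alpha-p_\beta}{p_\alpha+p_\beta}\,,\quad x=\langle\alpha|JR|\beta\rangle\,.
\end{equation}
The definitions of $\gamma$ and $J$ give
\begin{equation}\label{eq:moments}
\sum_{\alpha,\beta}w\,xx^\dagger=J\gamma J\,,\qquad\sum_{\alpha,\beta}ws\,xx^\dagger=J\,.
\end{equation}
For $|t|<1$ define
\begin{equation}\label{eq:F}
F_\rho(t)=\sum_{\alpha,\beta}\frac{ws^2}{1+st}\,xx^\dagger\,.
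\end{equation}
These are the Fisher information matrices for displacements of $X$ in the extremal monotone metrics \cite{Petz}.

Given a faithful Gaussian state $\omega_{X'G}$ with $n$ modes in $X'$, mix $X$ and $X'$ on beam splitters and keep the output $e^{-\tau/2}R+\sqrt{1-e^{-\tau}}\,R'$ together with both memories. This defines a smooth state $\rho_\tau$ on $XEG$, with $\rho_0=\rho\otimes\omega_G$.

\begin{lemma}\label{lem}
Let $\rho$ be smooth and let $\omega$ be faithful and Gaussian, with $K(t)$ given by (\ref{eq:K}).

(a) $F_\omega=K^{-1}$. The Fisher matrix of a product state is the direct sum of those of its factors. If $Y$ is a subsystem and $F_\rho(t)\le Q^{-1}$ for some $Q>0$, then $F_{\rho_{YE}}(t)\le Q_Y^{-1}$.

(b) For $\tau>0$, $F_{\rho_\tau}\le F_\omega/(1-e^{-\tau})$. For $0\le\tau\le h$,
\begin{equation}\label{eq:stam}
F_\omega-F_{\rho_h}\ge e^{\tau-h}\,(F_\omega-F_{\rho_\tau})\,.
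\end{equation}

(c) $\cS(X|EG)_{\rho_\tau}$ is continuous for $\tau\ge0$ and locally absolutely continuous for $\tau>0$, with
\begin{equation}\label{eq:db}
\frac{\dd}{\dd\tau}\cS(X|EG)_{\rho_\tau}=\frac14\int_{-1}^1\tr\big[K(t)F_{\rho_\tau}(t)-\openone\big]\,\dd t\,.
\end{equation}

(d) If $F_\rho$ is bounded on $(-1,1)$, then for every $\epsilon>0$ one can choose $\omega$ with $\|\Gamma_X-\gamma\|\le\epsilon$ and $\sup_t\|F_\omega(t)-F_\rho(t)\|\le\epsilon$.
\end{lemma}

The lemma is proven in Appendices~\ref{app:F}--\ref{app:model}. Parts (b) and (c) are versions, resolved in $t$, of the quantum Stam inequality and de Bruijn identity \cite{KS,DPT}. We also use Winter's continuity bound \cite{Winter}: if the number of modes and the mean energy of $Y$ are bounded, then $\cS(Y|E)$ is uniformly continuous in trace norm, with a modulus independent of $E$.

\noindent{\it Proof of Theorem~\ref{th:comp}.} Start from a smooth state $\rho^0$ with CM $\gamma^0$ and bounded Fisher matrix. Fix $h\in(0,1]$, an integer $N$, and $\epsilon\le1/N$. Given $\rho^k$, choose $\omega^k$ by Lemma~\ref{lem}(d), and let $\rho^{k+1}$ be the result of mixing $\rho^k$ with $\omega^k$ for time $h$. Its Fisher matrix is bounded by part (b), so we can perform $N$ such steps. All CMs on $X$ stay within $N\epsilon$ of $\gamma^0$. Hence every $K(t)$ that occurs is at most $\kappa\openone$, where $\kappa=2\|\gamma^0\|+2$.

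Consider step $k$ and put $\Delta_\tau=F_{\omega^k}-F_{(\rho^k)_\tau}$. Since $\Delta_0\ge-\epsilon$, Eq.~(\ref{eq:stam}) gives
\begin{equation}\label{eq:Delta}
-\epsilon\le\Delta_\tau\le e^{h-\tau}\Delta_h\le e\,(\Delta_h+\epsilon)\,,\qquad0\le\tau\le h\,.
\end{equation}
By (\ref{eq:db}), the conditional entropy of $X$ decreases at the rate
\begin{equation}
\frac14\int_{-1}^1\tr K\Delta_\tau\,\dd t\le\frac{e\kappa}4\int_{-1}^1\tr\big(F_{\rho^k}-F_{\rho^{k+1}}+2\epsilon\big)\,\dd t\,.
\end{equation}
The right side telescopes in $k$. If $G$ denotes all $N$ new memories together, then
\begin{equation}\label{eq:loss}
\cS(X|EG)_{\rho^N}\ge\cS(X|E)_{\rho^0}-\kappa h\,(f+8nN\epsilon)\,,
\end{equation}
where $f=\int_{-1}^1\tr F_{\rho^0}\,\dd t$. Thus short steps lose little entropy, however long the total time $Nh$ is.

Now let $D$ be an ancilla in a faithful Gaussian state $\delta$, and let $Y$ be a subsystem of $XD$. Mixing $\rho^k\otimes\delta$ with $\omega^k\otimes\delta$ gives $(\rho^k)_\tau\otimes\delta$. Let $\tilde K$ be the matrix (\ref{eq:K}) of $\omega^k\otimes\delta$. The first inequality in (\ref{eq:Delta}) shows that the Fisher matrix of $(\rho^k)_\tau\otimes\delta$ is at most $(1+\kappa\epsilon)\tilde K^{-1}$. By part (a), the Fisher matrix for $Y$ is at most $(1+\kappa\epsilon)\tilde K_Y^{-1}$. Mixing commutes with restriction to a subsystem, so (\ref{eq:db}) applies to $Y$, with $\tilde K_Y$ in place of $K$. The conditional entropy of $Y$ therefore grows at rate at most $n_Y\kappa\epsilon$, and
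\begin{equation}\label{eq:gain}
\cS(Y|EG)_{\rho^N\otimes\delta}\le\cS(Y|E)_{\rho^0\otimes\delta}+n_Y\kappa N\epsilon\,.
\end{equation}

Composing the beam splitters shows that $\rho^N$ is the result of mixing $\rho^0$ for time $Nh$ with a single faithful Gaussian state $\omega_{XG}$. Its CM on $X$ is a convex combination of those of the $\omega^k$. By Appendix~\ref{app:approx},
\begin{equation}\label{eq:end}
\|\rho^N-\omega_{XG}\otimes\rho^0_E\|_1\le C_0\,e^{-Nh/2}\,,
\end{equation}
where $C_0$ depends only on $n$ and $\kappa$.

The same appendix gives smooth states with bounded Fisher matrices that converge to $\rho$ in trace norm, with CMs converging to $\gamma$. Take the $j$th of them as $\rho^0$. Choose $h$ with $hf\le1/j$, then $N$ with $Nh\ge j$, then $\epsilon$ with $N\epsilon\le1/j$, and call the resulting Gaussian state $\omega^{(j)}$. None of these choices involves $D$ or $Y$. Equations (\ref{eq:loss})--(\ref{eq:end}) and Winter's bound give (\ref{eq:c1}), where the upper estimate is (\ref{eq:gain}) with $Y=X$. They also give (\ref{eq:c2}) for every channel that appends a faithful Gaussian ancilla and keeps a subsystem.

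Up to a displacement, every Gaussian channel has this form with a possibly nonfaithful ancilla \cite{CEGH}. Approximating that ancilla by faithful ones changes all outputs by a uniformly small amount in trace norm, at bounded energy. One more use of Winter's bound completes the proof. \hfill$\blacksquare$

\noindent{\it Proof of Theorem~\ref{th:main}.} Apply Theorem~\ref{th:sum} to each $\omega^{(j)}$. The resulting pure CMs are bounded, so a subsequence converges to a pure CM $\sigma\le\gamma$. For any splitting, restriction to $A$ and restriction to $B$ are Gaussian channels. Theorem~\ref{th:comp} then gives
\[
\ln\det\sigma_A\le\limsup_{j\to\infty}\cI(A:B|G_j)_{\omega^{(j)}}\le\cI(A:B|E)_\rho\,.
\]
The second inequality in (\ref{eq:main}) follows from (\ref{eq:E2}). \hfill$\blacksquare$

\noindent{\bf R\'enyi-$\bf 2$ entanglement and squashed entanglement.}---
Taking the infimum over extensions in (\ref{eq:main}) gives
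\begin{equation}\label{eq:sqbound}
\cE_{\rm sq}(\rho_{AB})\ge\cE_2(\gamma_{AB})
\end{equation}
for every state of finitely many modes with finite energy. The right side can be obtained from homodyne data. It is positive for every entangled Gaussian state, including the bound entangled ones \cite{WW}.

The bound is asymptotically attained at every positive value of $\cE_2$. Send one arm of a two-mode squeezed vacuum, with $\bar n$ photons per arm, through a pure loss channel of transmissivity $\eta\in(0,1)$. Let $E$ be half of the lost light. With $g(y)=(y+1)\ln(y+1)-y\ln y$, one has \cite{LMA,TGW}
\begin{align}
\cE_2&=\ln\frac{1+(1+\eta)\bar n}{1+(1-\eta)\bar n}\,,\nonumber\\
\tfrac12\cI(A:B|E)&=g\big(\tfrac{1+\eta}2\bar n\big)-g\big(\tfrac{1-\eta}2\bar n\big)\,.
\end{align}
Both tend to $\ln\frac{1+\eta}{1-\eta}$ as $\bar n\to\infty$. Hence $2\cE_2$ is the largest continuous function of $\cE_2$ that can serve as a remainder in (\ref{eq:ssa}). The Gaussian entanglement of formation of these states has a strictly larger limit, so the bound of \cite{GA} does not extend to quantum $E$.

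For Gaussian states, (\ref{eq:sqbound}) has two further consequences.

\begin{corollary}
Let $\rho_{AB}$ be a Gaussian state of $n_A+n_B$ modes, with entanglement of formation $\cE_F$. Then
\begin{equation}\label{eq:sandwich}
\cE_2\le\cE_{\rm sq}\le\cE_F\le\cE_2+\min(n_A,n_B)\ln\tfrac e2\,.
\end{equation}
Moreover, there is a separable Gaussian state $\varsigma_{AB}$ such that every extension of $\rho_{AB}$, Gaussian or not, obeys
\begin{equation}\label{eq:pinsker}
\cI(A:B|E)\ge\tfrac12\|\rho_{AB}-\varsigma_{AB}\|_1^2\,.
\end{equation}
\end{corollary}

\noindent{\it Proof.} Let $\sigma$ attain (\ref{eq:E2}). The state $\rho_{AB}$ is a Gaussian mixture of displaced copies of the pure state $\psi$ with CM $\sigma$ \cite{geof}, so $\cE_{\rm sq}\le\cE_F\le\cS(\psi_A)$ \cite{CW,Shirokov}. Up to local Gaussian unitaries, $\psi$ is a product of vacua and at most $\min(n_A,n_B)$ two-mode squeezed vacua \cite{BR}. If $\nu_k$ are their local symplectic eigenvalues, then $\cE_2=\sum_k\ln\nu_k$. The integral formula preceding (\ref{eq:cmi}) bounds the entanglement entropy of each pair by $\ln\nu_k+\ln\frac e2$. This proves (\ref{eq:sandwich}).

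In the same local frame, the product vacuum $\phi$ has $|\langle\phi|\psi\rangle|^2=\prod_k\frac2{1+\nu_k}\ge e^{-\cE_2}$. Let $\varsigma_{AB}$ be the same mixture of displacements applied to $\phi$. Convexity of the trace norm gives $\frac14\|\rho_{AB}-\varsigma_{AB}\|_1^2\le1-e^{-\cE_2}\le\cE_2$, and Theorem~\ref{th:main} yields (\ref{eq:pinsker}). \hfill$\blacksquare$

Since $\cE_F$ equals the entanglement cost on Gaussian states \cite{GA}, the cost exceeds the squashed entanglement by less than $0.45$ bits per mode of the smaller party. Inequality (\ref{eq:pinsker}) contains neither the energy nor the number of modes. For general states it fails with any positive constant in place of $\frac12$ \cite{CSW}.

\noindent{\bf Conclusions.}---
The measure $\cE_2$ was designed for a theory in which all states are Gaussian and $\cS_2$ replaces $\cS$. We have shown that it also gives a remainder term, with the optimal constant, in the strong subadditivity of the von Neumann entropy. This holds for all finite-energy states of finitely many modes and all quantum side information. Theorem~\ref{th:comp} should have other uses, since it reduces lower bounds on conditional output entropies, for any family of Gaussian channels, to Gaussian inputs with asymptotically the same CM and conditional entropy.

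The remainder depends on second moments only, and so it vanishes on entangled non-Gaussian states whose CM is that of a separable state. Also, the memories $G_j$ in Theorem~\ref{th:comp} grow without bound, and we have not estimated how many modes a given accuracy requires. Such an estimate, and a remainder sensitive to higher moments, are left open.

\clearpage
\begin{widetext}
\begin{center}
{\large\bf Supplemental Material}
\end{center}
\appendix

\section{Fisher matrices: proof of Lemma~\ref{lem}(a) and (b)}\label{app:F}

Put $\partial_j\rho=[\rho,(JR)_j]$, and $\partial_u=\sum_ju_j\partial_j$ for $u\in\mathbb C^{2n}$. For real $u$, this is the derivative of $\rho$ under the displacement $R\mapsto R+u$. In the notation (\ref{eq:wsx}), $\langle\alpha|\partial_j\rho|\beta\rangle=ws\,x_j$. The operators $(JR)_j$ are anti-Hermitian, so exchanging $\alpha$ and $\beta$ sends $(s,x)$ to $(-s,-\bar x)$. Hence
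\begin{equation}\label{eq:var}
u^\dagger F_\rho(t)u=\sum_{\alpha,\beta}\frac{|\langle\alpha|\partial_u\rho|\beta\rangle|^2}{(1-t)p_\alpha+(1+t)p_\beta}
=\sup_Z\Big\{2\,{\rm Re}\,\tr Z^\dagger\partial_u\rho-(1-t)\,\tr\rho ZZ^\dagger-(1+t)\,\tr\rho Z^\dagger Z\Big\}\,,
\end{equation}
where $Z$ ranges over bounded operators. The second equality follows by completing the square in each matrix element of $Z$. As a function of the pair $(\rho,\partial_u\rho)$, the supremum is unitarily invariant. It cannot increase under a partial trace, which only restricts the choice of $Z$.

\medskip
\noindent{\bf Part (a).}---
In a product eigenbasis of a product state, a nonzero term of (\ref{eq:F}) has $\alpha$ and $\beta$ differing in exactly one factor, and $x$ is then supported on that factor. This gives the direct sum rule. In particular, an independent memory does not change $F$.

For a thermal mode with CM $\nu\openone$, only pairs with $s=\pm1/\nu$ contribute. By (\ref{eq:moments}), the sums of $wxx^\dagger$ over these two sets of pairs are $\nu(\openone\pm J)/2$, whence $F(t)=(\nu+tJ)^{-1}$. A Gaussian unitary with symplectic matrix $S$ turns the displacement $u$ into $Su$, and so turns $F$ into $S^{-\T}FS^{-1}$. By Williamson's theorem, the Fisher matrix of $\omega$ for displacements of all of $XG$ is therefore $(\Gamma+tJ)^{-1}$. Its $X$ block is $F_\omega=K^{-1}$.

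For a subsystem $Y$, the partial trace of $\partial_u\rho$ is $\partial_{Lu}\rho_{YE}$. Thus $L^\T F_{\rho_{YE}}L\le F_\rho\le Q^{-1}$. Multiplying by $LQ$ on the left and $QL^\T$ on the right gives $Q_YF_{\rho_{YE}}Q_Y\le Q_Y$, as claimed.

\medskip
\noindent{\bf Part (b).}---
Put $a=e^{-\tau/2}$ and $b=\sqrt{1-e^{-\tau}}$. Displacing the two inputs by $u_1$ and $u_2$ displaces the output by $u=au_1+bu_2$. By linearity, monotonicity of (\ref{eq:var}) and the direct sum rule,
\begin{equation}
u^\dagger F_{\rho_\tau}u\le u_1^\dagger F_\rho u_1+u_2^\dagger F_\omega u_2\qquad(u_1,u_2\in\mathbb C^{2n})\,.
\end{equation}
The choice $(u_1,u_2)=(0,u/b)$ gives the first claim. The choice $(au,bu)$ gives
\begin{equation}\label{eq:lin}
F_{\rho_\tau}\le e^{-\tau}F_\rho+(1-e^{-\tau})F_\omega\,.
\end{equation}
Let $R^G$ be the quadratures of $G$, and define characteristic functions as expectations of $\exp(i\xi^\T R+i\zeta^\T R^G)$. Suppressing the arguments and matrix indices that belong to $E$, we have
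\begin{equation}\label{eq:chi}
\chi_{\rho_\tau}(\xi,\zeta)=\chi_\rho(a\xi)\,\chi_\omega(b\xi,\zeta)\,,\qquad
\chi_\omega(\xi,\zeta)=\exp\big[-\tfrac14(\xi^\T\Gamma_X\xi+2\xi^\T C\zeta+\zeta^\T\Gamma_G\zeta)\big]\,.
\end{equation}
Because the exponent is quadratic,
\[
\chi_\omega(b_1\xi,\zeta_1)\,\chi_\omega(b_2\xi,\zeta_2)=\chi_\omega\big(\sqrt{b_1^2+b_2^2}\,\xi,\zeta_+\big)\,\chi_\omega(0,\zeta_-)\,,
\]
where $(\zeta_+,\zeta_-)$ is a rotation of the pair $(\zeta_1,\zeta_2)$. Mixing $\rho_\tau$ with a second copy of $\omega$ for time $h-\tau$ therefore gives $\rho_h\otimes\omega_G$, up to a beam splitter between the two copies of $G$. This state has Fisher matrix $F_{\rho_h}$. Applying (\ref{eq:lin}) to the second mixing proves (\ref{eq:stam}). \hfill$\blacksquare$

\section{The de Bruijn identity: proof of Lemma~\ref{lem}(c)}\label{app:db}

Continuity at $\tau=0$ follows from (\ref{eq:bs}) below and Winter's bound. The marginal on $EG$ is constant and has finite entropy, so it suffices to differentiate $\cS(\rho_\tau)$ for $\tau>0$. There $\chi=\chi_{\rho_\tau}$ is a smooth curve of Schwartz functions. Hence $\rho_\tau$ is a smooth curve of Schwartz operators, and its products with quadratures are of trace class \cite{KKW}.

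\medskip
\noindent{\bf Equation of motion.}---
Differentiating (\ref{eq:chi}) gives
\begin{equation}
\dot\chi=-\tfrac12\xi^\T\nabla_\xi\chi-\tfrac14\big(\xi^\T\Gamma_X\xi+b^{-1}\xi^\T C\zeta\big)\chi\,,\qquad
\nabla_\zeta\chi=-\tfrac12\big(bC^\T\xi+\Gamma_G\zeta\big)\chi\,.
\end{equation}
On characteristic functions, $\partial_j$ acts as multiplication by $i\xi_j$, and $\{R_j,\cdot\}$ acts as $-2i\,\partial/\partial\xi_j$. The same rules hold on $G$, whose displacement derivatives we denote by $\partial^G_l$. Writing $\rho$ for $\rho_\tau$, the two equations become
\begin{align}
\dot\rho&=\frac14\sum_j\partial_jD_j\,,\qquad D_j=-\{R_j,\rho\}+\sum_k(\Gamma_X)_{jk}\,\partial_k\rho+b^{-1}\sum_lC_{jl}\,\partial^G_l\rho\,,\\
\{R^G_l,\rho\}&=b\sum_jC_{jl}\,\partial_j\rho+\sum_{l'}(\Gamma_G)_{ll'}\,\partial^G_{l'}\rho\,.
\end{align}
Take matrix elements in an eigenbasis of $\rho_\tau$, with $w,s,x$ as in (\ref{eq:wsx}) and $y=b^{-1}\langle\alpha|JR^G|\beta\rangle$. The vector $d=\langle\alpha|D|\beta\rangle$ and the vector $y$ satisfy
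\begin{equation}
d=w\big[(s\Gamma_X-J)x+sCy\big]\,,\qquad(s\Gamma_G-J)y=-sC^\T x\,.
\end{equation}
For any $t\in[-1,1]$, the second relation can be rewritten as $sy=(\Gamma_G+tJ)^{-1}[(1+st)Jy-sC^\T x]$. Substituting it into the first gives
\begin{equation}\label{eq:d}
d=w\Big\{sK(t)x-(1+st)\big[Jx-C(\Gamma_G+tJ)^{-1}Jy\big]\Big\}\,.
\end{equation}
The left side does not depend on $t$, and $\ln p_\alpha-\ln p_\beta=\int_{-1}^1s\,(1+st)^{-1}\,\dd t$. Therefore
\begin{equation}\label{eq:terms}
(\ln p_\alpha-\ln p_\beta)\,x^\dagger d=\int_{-1}^1\Big[\frac{ws^2}{1+st}\,x^\dagger K(t)x-ws\,x^\dagger Jx+ws\,x^\dagger C(\Gamma_G+tJ)^{-1}Jy\Big]\dd t\,.
\end{equation}
Each of the three terms is absolutely summable over $(\alpha,\beta)$, uniformly in $t$ and locally uniformly in $\tau>0$. For the first this follows from Lemma~\ref{lem}(b). For the others it follows because $\sum w(|x|^2+|y|^2)$ is controlled by second moments. The first term sums to $\tr KF_{\rho_\tau}$, and the second to $-\tr J^2=-2n$ by (\ref{eq:moments}). The third sums to zero, since the entries of $\sum ws\,yx^\dagger$ are expectations of commutators between quadratures of $G$ and of $X$. Thus
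\begin{equation}\label{eq:total}
\sum_{\alpha,\beta}(\ln p_\alpha-\ln p_\beta)\,x^\dagger d=\int_{-1}^1\tr\big[K(t)F_{\rho_\tau}(t)-\openone\big]\,\dd t\,.
\end{equation}

\medskip
\noindent{\bf Differentiating the entropy.}---
For $\epsilon>0$ let $\varphi_\epsilon(p)=\epsilon\ln\epsilon-(p+\epsilon)\ln(p+\epsilon)$. This function is holomorphic near $[0,1]$ and vanishes at $0$. Using $\tr\dot\rho=0$, we get
\begin{equation}\label{eq:reg}
\frac{\dd}{\dd\tau}\tr\varphi_\epsilon(\rho_\tau)=-\tr\big[\dot\rho\,\ln(\rho+\epsilon)\big]=\frac14\sum_{\alpha,\beta}\big[\ln(p_\alpha+\epsilon)-\ln(p_\beta+\epsilon)\big]\,x^\dagger d\,.
\end{equation}
The rearrangement is allowed because $\sum|x||d|<\infty$. As $\epsilon\downarrow0$, $\varphi_\epsilon(p)$ increases to $-p\ln p$, so $\tr\varphi_\epsilon(\rho_\tau)\to\cS(\rho_\tau)$. Also $|\ln(p_\alpha+\epsilon)-\ln(p_\beta+\epsilon)|\le|\ln p_\alpha-\ln p_\beta|$. Integrate (\ref{eq:reg}) over a compact interval of positive times. The bounds following (\ref{eq:terms}) allow dominated convergence in both the sum and the integral, and (\ref{eq:total}) gives (\ref{eq:db}) in integrated form. \hfill$\blacksquare$

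\section{Gaussian states with a prescribed Fisher matrix: proof of Lemma~\ref{lem}(d)}\label{app:model}

Consider the positive matrix-valued measure $m=\sum_{\alpha,\beta}w\,(Jx)(Jx)^\dagger\,\delta_s$ on $(-1,1)$. The reflection $s\mapsto-s$ takes $m$ to its complex conjugate, and
\begin{equation}\label{eq:m}
\int m(\dd s)=\gamma\,,\qquad\int s\,m(\dd s)=J\,,\qquad JF_\rho(t)J=\int\frac{s^2}{1+st}\,m(\dd s)\,.
\end{equation}
Since $F_\rho$ is bounded, Fatou's lemma as $t\to\pm1$ shows that $(1-|s|)^{-1}$ is integrable with respect to $\tr m$.

For an integer $r\ge2$, move the mass at each $s\ne0$ to $\sgn(s)\max(\lfloor r|s|\rfloor,1)/r$, and divide the mass at $0$ equally between $\pm1/r$. The resulting measure $m_r$ has finite support in $(-1,1)\setminus\{0\}$, the same reflection symmetry and the same total mass. By dominated convergence, its second and third integrals in (\ref{eq:m}) tend to those of $m$ as $r\to\infty$, the third uniformly in $t$.

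By symmetry $\int s\,m_r(\dd s)=i\Omega_r$, with $\Omega_r$ real and antisymmetric, and $\Omega_r\to\Omega$. The map $T\mapsto T\Omega T^\T$ into the antisymmetric matrices has surjective derivative at $T=\openone$. Hence there are real matrices $T_r\to\openone$ with $T_r\Omega_rT_r^\T=\Omega$ for large $r$. Decompose the corrected measure into finitely many terms of rank one,
\begin{equation}
T_rm_rT_r^\T=\sum_k\big(v_kv_k^\dagger\,\delta_{s_k}+\bar v_kv_k^\T\,\delta_{-s_k}\big)\,,\qquad0<s_k<1\,.
\end{equation}
Let $\omega$ be a product of thermal modes with annihilation operators $c_k$ and $\langle\{c_k,c_k^\dagger\}\rangle=1/s_k>1$. Define
\begin{equation}
R=\sum_k\sqrt{s_k}\,\big(v_kc_k+\bar v_kc_k^\dagger\big)\,.
\end{equation}
The commutator matrix of these Hermitian operators is $\sum_ks_k(v_kv_k^\dagger-\bar v_kv_k^\T)=J$. They are thus the quadratures of an $n$-mode subsystem $X$, and we take $G$ to be its symplectic complement. In the Fock basis, $c_k$ has matrix elements only between pairs with $s=s_k$, and different $c_k$ connect different pairs. The measure attached to $\omega$ is therefore exactly $T_rm_rT_r^\T$. By (\ref{eq:m}), $\Gamma_X\to\gamma$ and $F_\omega\to F_\rho$ uniformly as $r\to\infty$. \hfill$\blacksquare$

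\section{Two approximation statements}\label{app:approx}

\noindent{\bf Short and long mixing times.}---
The beam splitters act as $U_\theta=e^{-i\theta V}$, where $V$ is bilinear in the quadratures of $X$ and $X'$. In the product state $\rho\otimes\omega$, the expectation $\langle V^2\rangle$ is bounded in terms of $n$ and the two CMs on these systems. Moreover $\|U_\theta(\rho\otimes\omega)U_\theta^\dagger-\rho\otimes\omega\|_1\le2|\theta|\langle V^2\rangle^{1/2}$. Keeping one output port or the other gives
\begin{equation}\label{eq:bs}
\|\rho_\tau-\rho_{XE}\otimes\omega_G\|_1\le C_0\sqrt{1-e^{-\tau}}\,,\qquad\|\rho_\tau-\omega_{XG}\otimes\rho_E\|_1\le C_0\,e^{-\tau/2}\,,
\end{equation}
where $C_0$ depends only on $n$ and on a bound for those CMs. The second inequality is (\ref{eq:end}).

\medskip
\noindent{\bf Smooth approximants.}---
Let $\rho_{XE}$ have finite second moments on $X$, and let $\hat N$ be the photon number of $X$. Let $P_j$ project onto $\hat N\le j$ and onto the first $j$ vectors of a basis of $E$. Since $P_j$ commutes with $\hat N$, we have $(\hat N+1)^{1/2}P_j\sqrt\rho\to(\hat N+1)^{1/2}\sqrt\rho$ in Hilbert--Schmidt norm. The normalized states $P_j\rho P_j/\tr(P_j\rho)$ therefore converge to $\rho$ in trace norm, and their first and second moments converge.

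Take the convex combination of the $j$th state with weight $1/j$ of a product state: a fixed faithful thermal state on $X$ and the maximally mixed state on the truncated memory. Remove the mean, which tends to zero, by a displacement. The result is smooth. Finally, mix it on beam splitters with the same thermal state for time $1/j$. By Lemma~\ref{lem}(b), the Fisher matrix is now bounded. By (\ref{eq:bs}), the states still converge to $\rho$ in trace norm, and their CMs converge to $\gamma$. \hfill$\blacksquare$

\end{widetext}

\begin{thebibliography}{99}
\bibitem{LR} E. H. Lieb and M. B. Ruskai, J. Math. Phys. {\bf 14}, 1938 (1973).
\bibitem{HJPW} P. Hayden, R. Jozsa, D. Petz, and A. Winter, Commun. Math. Phys. {\bf 246}, 359 (2004).
\bibitem{CW} M. Christandl and A. Winter, J. Math. Phys. {\bf 45}, 829 (2004).
\bibitem{BCY} F. G. S. L. Brand\~ao, M. Christandl, and J. Yard, Commun. Math. Phys. {\bf 306}, 805 (2011); K. Li and A. Winter, {\it ibid.} {\bf 326}, 63 (2014).
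\bibitem{FR} O. Fawzi and R. Renner, Commun. Math. Phys. {\bf 340}, 575 (2015).
\bibitem{CSW} M. Christandl, N. Schuch, and A. Winter, Commun. Math. Phys. {\bf 311}, 397 (2012).
\bibitem{AGS} G. Adesso, D. Girolami, and A. Serafini, Phys. Rev. Lett. {\bf 109}, 190502 (2012).
\bibitem{geof} M. M. Wolf, G. Giedke, O. Kr\"uger, R. F. Werner, and J. I. Cirac, Phys. Rev. A {\bf 69}, 052320 (2004).
\bibitem{LHAW} L. Lami, C. Hirche, G. Adesso, and A. Winter, Phys. Rev. Lett. {\bf 117}, 220502 (2016); IEEE Trans. Inf. Theory {\bf 63}, 7553 (2017).
\bibitem{DPT} G. De Palma and D. Trevisan, Commun. Math. Phys. {\bf 360}, 639 (2018).
\bibitem{DP} G. De Palma, arXiv:1905.08480.
\bibitem{FDP} A. Falco and G. De Palma, arXiv:2410.14472.
\bibitem{GA} Y. Gao and G. Adesso, arXiv:2611.22915; for two modes, G. Adesso, arXiv:2608.01909.
\bibitem{Shirokov} A. A. Kuznetsova, Theory Probab. Appl. {\bf 55}, 709 (2011); M. E. Shirokov, J. Math. Phys. {\bf 57}, 032203 (2016).
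\bibitem{review} R. Rubboli, B. Regula, M. Berta, L. Lami, and M. Tomamichel, arXiv:2611.08254.
\bibitem{Ando} T. Ando, Linear Algebra Appl. {\bf 26}, 203 (1979).
\bibitem{GMN} F. Gesztesy, K. A. Makarov, and S. N. Naboko, Oper. Theory Adv. Appl. {\bf 108}, 59 (1999).
\bibitem{AC} E. Aras and T. A. Courtade, {\it Entropy inequalities and Gaussian comparisons}, arXiv:2206.14182.
\bibitem{DPT2} G. De Palma and D. Trevisan, {\it The generalized strong subadditivity of the von Neumann entropy for bosonic quantum systems}, arXiv:2105.05627.
\bibitem{KKW} M. Keyl, J. Kiukas, and R. F. Werner, Rev. Math. Phys. {\bf 28}, 1630001 (2016).
\bibitem{Petz} D. Petz, Linear Algebra Appl. {\bf 244}, 81 (1996); A. Lesniewski and M. B. Ruskai, J. Math. Phys. {\bf 40}, 5702 (1999).
\bibitem{KS} R. K\"onig and G. Smith, IEEE Trans. Inf. Theory {\bf 60}, 1536 (2014).
\bibitem{Winter} A. Winter, Commun. Math. Phys. {\bf 347}, 291 (2016).
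\bibitem{CEGH} F. Caruso, J. Eisert, V. Giovannetti, and A. S. Holevo, New J. Phys. {\bf 10}, 083030 (2008).
\bibitem{WW} R. F. Werner and M. M. Wolf, Phys. Rev. Lett. {\bf 86}, 3658 (2001).
\bibitem{LMA} L. Lami, L. Mi\v{s}ta, Jr., and G. Adesso, arXiv:2010.15729.
\bibitem{TGW} M. Takeoka, S. Guha, and M. M. Wilde, IEEE Trans. Inf. Theory {\bf 60}, 4987 (2014).
\bibitem{BR} A. Botero and B. Reznik, Phys. Rev. A {\bf 67}, 052311 (2003).
\end{thebibliography}
\end{document}
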